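# Exact Limits of Optimized Control in Overlapping Erdős–Rényi Duplex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duplex network can be controlled more cheaply when its two layers share driver nodes. Zheng and Zhang gave an algorithm for the Minimum Union Driver Set (MinUDS) and measured its savings on random duplexes with overlapping layers. We determine how far any method can contract the union on sparse Erdős–Rényi duplexes. For all fixed mean degrees and every edge overlap, the MinUDS density converges to the largest value of an explicit function over the solutions of three equations. This limit strictly exceeds both single-layer driver densities whenever each layer has a positive density of arcs of its own. We then show that overlap produces a first-order transition: the limit can have a corner where the two mean out-degrees cross at a common value $c$. Such a corner occurs at some overlap below one if and only if $1.4215\ldots<c<3.1549\ldots$, the window that Bauer and Golinelli found for quantum percolation. At $c=5/2$ it occurs for every Jaccard overlap in $[0.9,1)$.

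## 1 Introduction

Many systems connect the same entities through several kinds of interaction, and the cost of steering them depends on how many entities need an input. For one layer, structural controllability [2] reduces this count to a maximum matching [3]. Its typical value on sparse random graphs is given by the formula of Karp and Sipser [4], which Bordenave, Lelarge and Salez extended to general degree distributions [5].

For two layers, Zheng and Zhang [1] minimize the union of two minimum driver sets, of sizes $k_1$ and $k_2$, with their algorithm CLAP-S. Their synthetic benchmark varies the mean degree and the Jaccard overlap of the edge sets. They observe that the optimum need not reach the lower bound $\max\{k_1,k_2\}$, but they do not give its typical value.

The closest analysis is by Menichetti, Dall'Asta and Bianconi [6]. They treat the same optimum by the non-rigorous cavity method, for layers without overlapping links. Overlap also obstructs the rigorous formulas. MinUDS reduces to a single bipartite matching problem, so the existence of a limit follows from [5, Theorem 1]. However, two shared arcs leaving the same node create an 8-cycle in that reduction, and the tree formulas of [5] no longer apply.

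We work instead with the dual problem, which is locally tree-like and supermodular. Several ideas come from earlier work. The random perturbation and the self-consistency argument follow the pinning method [8], [9]. The lattice argument is that of Topkis [10], and the passage from trees to finite graphs follows the objective method [11]. Monotonicity has been used to compare Bethe values in [12], [13].

This work makes three contributions, all for Erdős–Rényi duplexes with fixed mean degrees:

- **An exact limit at every overlap.** We give a formula for the MinUDS density (Theorem 1). No choice of matchings does better, even without the driver budgets of [1].
- **A transition caused by overlap.** We characterize the mean degrees at which the limit has a corner in the imbalance between the layers, for some overlap below one (Theorem 2). An explicit example lies in the parameter range of [1] (Theorem 4).
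- **The distance from the elementary bound.** We bound the gap to $\max\{k_1,k_2\}$ from below, and compute it to first order for nearly identical layers of equal mean degree (Theorem 3).

## 2 Preliminaries and Problem Definition

### 2.1 Foundational Concepts

A duplex consists of two directed graphs on a set $V$ of $N$ nodes. In the bipartite representation, each node has a *source* copy and a *target* copy, and an arc $(u,v)$ joins source $u$ to target $v$. Let $\Gamma_\ell(v)$ be the set of sources joined to $v$ in layer $\ell$.

The driver set $D(M)$ of a matching $M$ is its set of unmatched targets. As in [1], $|U^\star|$ is the minimum of $|D(M_1)\cup D(M_2)|$ over maximum matchings $M_1,M_2$ of the two layers.

We use the following single-layer facts [4], [5], [8]. The equation $w=\exp(-ce^{-cw})$ has one root in $(0,1)$ for $0<c\le e$, and three for $c>e$. Write the smallest as $A/c$ and the largest as $B/c$. Then $A=A(c)$ and $B=B(c)$ are continuous, $A=ce^{-B}$ and $B=ce^{-A}$. The driver density of an Erdős–Rényi layer with mean out-degree $c$ converges in probability to
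$$n_D(c)=(A+B+AB)/c-1.$$

The inequality $cA(c)>1$ holds exactly for $c_-<c<c_+$, where $c_-=1.421529\ldots$ and $c_+=3.154985\ldots$ are the roots of $2\ln c=ce^{-1/c}$ [7].

### 2.2 Problem Formulation: Typical Union Contraction

**Definition 1 (Overlapping Duplex).** Fix $a,b,d\ge0$ with $c_1=a+d>0$ and $c_2=b+d>0$. Independently, each ordered pair of nodes is an arc of layer 1 only with probability $a/N$, of layer 2 only with probability $b/N$, and of both layers with probability $d/N$.

The mean out-degrees are $c_1$ and $c_2$, and the Jaccard overlap tends to $\rho=d/(a+b+d)$. This is our formalization of the ER–ER benchmark of [1]. The $O(1)$ expected loops do not affect the limits.

**Problem 1.** Determine $\lim_{N\to\infty}|U^\star|/N$ as a function of $(c_1,c_2,d)$.

### 2.3 An Equivalent Objective: Maximizing the Joint Deficiency

A pair $(X,Y)$ of sets of sources *covers* a target $v$ if $\Gamma_1(v)\subseteq X$ or $\Gamma_2(v)\subseteq Y$. Its *joint deficiency* is
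$$f(X,Y)=\#\{\text{covered targets}\}-|X|-|Y|.$$
The following is a direct consequence of classical duality.

**Proposition 1 (Equivalence of Objectives).** $|U^\star|=\max f$. Moreover, $|D(M_1)\cup D(M_2)|\ge\max f$ for all matchings $M_1,M_2$, maximum or not.

*Proof.* A covered target that is matched in both layers is matched into $X$ in layer 1 or into $Y$ in layer 2. There are at most $|X|+|Y|$ such targets, which proves the inequality.

The sets of targets that can be matched in layer $\ell$ form a matroid. By König's theorem, its rank function is
$$\mathrm{rk}_\ell(S)=\min_X\bigl(|X|+\#\{v\in S:\Gamma_\ell(v)\not\subseteq X\}\bigr).$$
Edmonds' intersection theorem [14] gives a common independent set $I$ and a set $S$ with $|I|=\mathrm{rk}_1(S)+\mathrm{rk}_2(V\setminus S)$. For the two minimizing sets $X,Y$, this sum is at least $N-f(X,Y)$. Extending $I$ to a basis of each matroid gives maximum matchings whose driver sets avoid $I$. ∎

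Changing the arcs into one target therefore changes $|U^\star|$ by at most one. McDiarmid's inequality gives
$$\Pr\bigl(\bigl||U^\star|-\mathbb E|U^\star|\bigr|\ge t\bigr)\le2e^{-2t^2/N}.\tag{1}$$
Coupling the arcs also shows that $\mathbb E|U^\star|/N$ is Lipschitz in $(a,b,d)$, uniformly in $N$.

## 3 The Profile Framework

### 3.1 Definition of a Profile

Call a source *1-free* if it lies in $X$ for some maximizer $(X,Y)$ of $f$, and *2-free* if it lies in $Y$ for some maximizer. A profile records the fractions of sources that are not 1-free, not 2-free, and free in neither sense.

**Definition 2 (Profile).** A profile is a point $\sigma=(s_1,s_2,w)$ of
$$\Sigma=\{0\le w\le\min(s_1,s_2),\ s_1+s_2-w\le1\}.$$
With it we associate
$$p=e^{-c_1s_1},\qquad q=e^{-c_2s_2},\qquad r=pq\,e^{dw},\qquad g=p+q-r,$$
$$\Lambda=(\lambda_1,\lambda_2,\mu)=\bigl(c_1(p-r),\ c_2(q-r),\ dr\bigr),\qquad z_\ell=e^{-\lambda_\ell},\qquad W=z_1z_2e^{-\mu}.$$
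Put $Q(\Lambda)=z_1+z_2-z_1z_2+W$. The *update map* and the *value* are
$$T(\sigma)=\bigl(W+z_1(1-z_2),\ W+z_2(1-z_1),\ W\bigr),$$
$$\Phi(\sigma)=g+\langle\Lambda,\sigma\rangle+Q(\Lambda)-2.$$

On $\Sigma$ we have $\Lambda\ge0$, so $T$ maps $\Sigma$ into itself and has a fixed point by Brouwer's theorem. Since $\Lambda=-\nabla g$ and $T=-\nabla Q(\Lambda)$, every directional derivative satisfies
$$\dot\Phi=-\langle\dot\Lambda,\ T(\sigma)-\sigma\rangle.\tag{2}$$

### 3.2 The Limiting Density

**Theorem 1 (Exact Limit).** For all parameters in Definition 1, $|U^\star|/N$ converges in probability and in mean to
$$n^\star(c_1,c_2,d)=\max\{\Phi(\sigma):\sigma\in\Sigma,\ T(\sigma)=\sigma\}.$$

In particular, $n^\star$ is Lipschitz. We call a fixed point attaining the maximum an *optimal profile*. We call a profile *low* if $c_\ell s_\ell\ge B(c_\ell)$ for $\ell=1,2$.

**Lemma 1 (Low Optimal Profile).** If $a,b>0$, some optimal profile is low.

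Both proofs appear in the Supplementary Materials.

### 3.3 Monotonic Improvement of Profiles

We order profiles by the cone
$$C=\{\xi\in\mathbb R^3:\ \xi_1\le\min(0,\xi_3),\ \xi_2\ge\max(0,\xi_3)\}.$$
It is closed, convex and pointed, and $(-1,1,0)$ is an interior point.

**Lemma 2 (Monotonic Improvement).** If $\sigma\in\Sigma$ and $T(\sigma)-\sigma\in C\cup(-C)$, then $\Phi(\sigma)\le n^\star$.

*Proof.* Differentiate at a point of $\Sigma$ in a direction $\xi\in C$. We have
$$p-r=p\bigl(1-e^{-bs_2-d(s_2-w)}\bigr),\qquad\lambda_1+\mu=a(p-r)+dp,\tag{3}$$
and the same identities with the layers exchanged. Hence
$$\dot\lambda_1\ge0,\qquad\dot\lambda_1+\dot\mu\ge0,\qquad\dot\lambda_2\le0,\qquad\dot\lambda_2+\dot\mu\le0.$$

These inequalities have two consequences. First,
$$\langle\dot\Lambda,\eta\rangle\le0\quad\text{for all }\eta\in C.\tag{4}$$
To see this, bound $\dot\mu\eta_3$ by $\dot\mu\eta_2$ if $\dot\mu\ge0$, and by $\dot\mu\eta_1$ otherwise.

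Second, $T_1-T_3=z_1(1-z_2)$ and $T_1=(1-z_2)z_1+z_2e^{-\lambda_1-\mu}$ are nonincreasing. Symmetrically, $T_2-T_3$ and $T_2$ are nondecreasing. Thus $T$ preserves the order defined by $C$.

Now suppose $T(\sigma)-\sigma\in C$, and let $\sigma'$ lie on the segment from $\sigma$ to $T(\sigma)$. Then
$$T(\sigma')-\sigma'=\bigl(T(\sigma')-T(\sigma)\bigr)+\bigl(T(\sigma)-\sigma'\bigr)\in C.$$
By (2) and (4), $\Phi$ is nondecreasing along the segment. The iterates of $T$ are monotone and bounded, so they converge to a fixed point of value at least $\Phi(\sigma)$. The case of $-C$ is identical, since both signs in (4) reverse. ∎

**Lemma 3 (Stability and Marginal Costs).** Let $\theta=(c_1,c_2,d)$ have $a,b>0$, and let $\sigma$ be optimal.

1. The Jacobian $J=DT(\sigma)$ has spectral radius at most one.
2. For admissible $\theta'$ near $\theta$,
$$n^\star(\theta')\ge n^\star(\theta)+\langle G,\theta'-\theta\rangle-O(|\theta'-\theta|^2),$$
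where $G=-\bigl((p-r)s_1,\ (q-r)s_2,\ rw\bigr)$.

*Proof.* We have $w=W>0$, so (3) gives $\lambda_1,\lambda_2>0$. Hence $\sigma=T(\sigma)$ is interior to $\Sigma$.

A nonzero $\xi\in C$ has $\xi_1<0$ or $\xi_2>0$. In either case, (3) and its mirror image give $\dot\lambda_1>0>\dot\lambda_2$. The four monotonicities of $T$ in Lemma 2 are then strict, so $J$ maps $C\setminus\{0\}$ into the interior of $C$. For such a map, the spectral radius $\varrho$ is an algebraically simple eigenvalue with an eigenvector $\xi$ interior to $C$ (Perron–Frobenius for cones [15]). For this direction, (4) is strict at $\eta=\xi$.

Suppose $\varrho>1$ and put $\sigma_t=\sigma+t\xi$. For small $t>0$,
$$T(\sigma_t)-\sigma_t=(\varrho-1)t\xi+O(t^2)\in C.$$
Equation (2) then gives $\Phi(\sigma_t)>\Phi(\sigma)=n^\star$, contradicting Lemma 2. This proves part 1.

Either $J-I$ is invertible, or $1$ is a simple eigenvalue with eigenvector $\xi$. In both cases, $\xi$ and the range of $J-I$ span $\mathbb R^3$. The implicit function theorem gives a smooth family $\sigma(\theta')$ through $\sigma$ such that $T_{\theta'}(\sigma(\theta'))-\sigma(\theta')$ is a multiple of $\xi$.

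Lemma 2 gives $n^\star(\theta')\ge\Phi_{\theta'}(\sigma(\theta'))$, with equality at $\theta$. At a fixed point, the expression $g+\langle\Lambda,\sigma\rangle+Q(\Lambda)$ is stationary in $\sigma$ and $\Lambda$ separately. The gradient of this smooth lower bound at $\theta$ is therefore $\nabla_\theta g=G$. ∎

**Corollary 1.** Along an open parameter segment on which $a,b>0$, at almost every point, the derivative of $n^\star$ equals $\langle G,\dot\theta\rangle$ for every optimal profile.

*Proof.* A Lipschitz function is differentiable almost everywhere. At such a point, apply Lemma 3 in both directions. ∎

## 4 The Overlap-Induced Transition

### 4.1 A Certificate for a Corner

Fix $0\le d<c$ and move arcs from one layer to the other:
$$F(t)=n^\star(c+t,\ c-t,\ d),\qquad|t|<c-d.$$
This keeps the total density and the Jaccard overlap fixed. The function $F$ is even, so if it is differentiable at zero, a small imbalance has no first-order cost.

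**Definition 3 (Corner).** There is a *corner* at $(c,d)$ if, for some $\kappa>0$, we have $F(t)\ge F(0)+\kappa|t|$ for all small $t$.

Call a profile *symmetric* if $s_1=s_2$. When $c_1=c_2$, such a profile has $p=q$, and we write $\lambda=\lambda_1=\lambda_2$ and $z=e^{-\lambda}$.

**Proposition 2 (Corner Certificate).** If there is no corner at $(c,d)$, then every optimal profile at $(c,c,d)$ is symmetric and satisfies $c^2pz\le1$.

*Proof.* Suppose an optimal profile has $p>q$, and put $\delta=(p-r)s_1-(q-r)s_2$. The expression
$$c\delta=(p-r)\ln(1/p)-(q-r)\ln(1/q)$$
is increasing in $r$, and $r\ge pq$. Therefore
$$c\delta\ge(1-p)(1-q)\left[\frac{p\ln(1/p)}{1-p}-\frac{q\ln(1/q)}{1-q}\right]>0,$$
because $x\ln(1/x)/(1-x)$ is increasing on $(0,1)$. Applying Lemma 3 to this profile and its mirror image gives $F(t)\ge F(0)+\delta|t|-O(t^2)$, which is a corner.

At a symmetric fixed point, differentiation along $(-1,1,0)$ gives $\dot\Lambda=(c^2p,-c^2p,0)$ and $\dot T=c^2pz\,(-1,1,0)$. If the profile is optimal, Lemma 3 bounds this eigenvalue by one. ∎

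### 4.2 The Exact Range of Mean Degrees

We need one fact about identical layers, proved in the Supplementary Materials.

**Lemma 4 (Identical Layers).** At $(c,c,c)$ we have $n^\star=n_D(c)$, and every optimal profile satisfies $\lambda_1\lambda_2=0$ and $cw\in\{A,B\}$.

**Theorem 2 (Transition Window).**

1. If $c_-<c<c_+$, there is $d_0<c$ such that $(c,d)$ has a corner for every $d\in(d_0,c)$.
2. For all other $c>0$ and every $d\in[0,c)$, the function $F$ is differentiable at zero.

*Proof.* Suppose part 1 fails. Proposition 2 gives symmetric optimal profiles with $c^2pz\le1$ along a sequence $d\uparrow c$. By continuity of $n^\star$, any limit point is a symmetric optimal profile at $(c,c,c)$. By Lemma 4 it has $\lambda=0$, so $s_1=w$ and $cp\in\{A,B\}$. Thus $c^2pz\ge cA>1$, a contradiction.

For part 2, we have $cA\le1$. A low fixed point at $(c,c,d)$ has $p,q\le A/c$, so
$$|\lambda_1-\lambda_2|=c|p-q|\le cA\,|s_1-s_2|\le|e^{-\lambda_1}-e^{-\lambda_2}|.$$
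This forces $\lambda_1=\lambda_2$, so the fixed point is symmetric.

By Lemma 1 and Corollary 1, for almost every $t$ we have $F'(t)=(q-r)s_2-(p-r)s_1$ at some low fixed point. As $t\to0$, every limit point of these profiles is a low fixed point at $(c,c,d)$, hence symmetric. So $F'(t)\to0$, and $F(t)-F(0)=o(t)$. ∎

## 5 Results on Synthetic Networks

### 5.1 Distance from the Elementary Lower Bound

Following [7], let $A_*(c)$ be the smallest solution in $(0,A]$ of
$$y=A\exp\bigl(-c(1-e^{y-A})\bigr).\tag{5}$$
With $\lambda=A-y$, the equation reads $\lambda=A(1-\exp(-c(1-e^{-\lambda})))$. The right side is bounded and strictly concave, with slope $cA$ at zero. So $y=A$ is the only solution if $cA\le1$, and there is exactly one more if $cA>1$.

**Theorem 3 (Cost of the Second Layer).** For all parameters,
$$n^\star\ge\max\{n_D(c_1),n_D(c_2)\}+e^{-2(c_1+c_2)}\min(a,b).$$
For every fixed $c>0$, as $\varepsilon\downarrow0$,
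$$n^\star(c,c,c-\varepsilon)=n_D(c)+\frac{A_*B}{c^2}\,\varepsilon+o(\varepsilon).$$

*Proof.* Fix $c_1,c_2$. Corollary 1 gives $\partial n^\star/\partial d=-rw$ almost everywhere. Both $r$ and $w$ are at least $e^{-c_1-c_2}$, since $r\ge pq$, $\lambda_1+\mu\le c_1$ and $\lambda_2\le c_2$. Integrating up to $d=\min(c_1,c_2)$, and using $|U^\star|\ge\max\{k_1,k_2\}$ there, proves the inequality.

For the expansion, it suffices to show that $rw\to A_*B/c^2$ along low optimal profiles as $\varepsilon\downarrow0$. Take a convergent sequence of them. Its limit is low and optimal at $(c,c,c)$, so by Lemma 4 and symmetry we may assume that $\lambda_2=0$ in the limit.

Then $s_1=w$, and lowness forces $cw=B$ and $cp=A$. Also $r=q$, $\lambda_1=A-cq$ and $s_2=w+1-z_1$. Hence $y=cq$ solves (5).

It remains to exclude $cq=A$ when $cA>1$. In that case $\lambda_1,\lambda_2\to0$ along the sequence, while (3) gives
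$$0<\lambda_1,\qquad\lambda_1\ge cp\bigl(1-e^{-cz_2(1-z_1)}\bigr)=(cA+o(1))\lambda_1.$$
This is impossible. So $cr=A_*$ and $cw=B$ in the limit. ∎

### 5.2 An Explicit Transition in the Benchmark Range

The experiments of [1] use average degrees from 2 to 10 and overlaps up to $0.9$. The next result reaches that range, at mean total degree $2c=5$.

**Theorem 4 (Explicit Corner).** For $c=5/2$, there is a corner at every Jaccard overlap $\rho\in[0.9,1)$.

*Proof.* Here $45/19\le d<c$ and $a=c-d\le5/38<0.1316$. By Proposition 2, it suffices to rule out a symmetric fixed point with $c^2pz\le1$. Suppose $(s,s,w)$ is one.

**Step 1: $\lambda<0.16$.** By (3), $\lambda=cp(1-e^{-cz(1-z)-aw})$. Since $w\le z^2$ and $c^2pz\le1$,
$$-\ln(1-c\lambda z)\le cz(1-z)+az^2.$$
Keep three terms of the logarithm, divide by $z^2$, and use $(\lambda-1)e^\lambda+1\ge\lambda^2/2+\lambda^3/3$. This gives
$$\tfrac12(c+c^2)\lambda^2+\tfrac13(c+c^3z)\lambda^3\le a.$$
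The first term alone forces $\lambda<0.174$, so $z>0.84$. Hence $4.375\lambda^2+15.625\lambda^3/3<0.1316$. The left side exceeds $0.1333$ at $\lambda=0.16$, so $\lambda<0.16$.

**Step 2: such a $\lambda$ is impossible.** Since $r=p-\lambda/c$, the number $s$ is a fixed point of
$$L(y)=z(1-z)+\exp\bigl(-2\lambda-d(e^{-cy}-\lambda/c)\bigr).$$
We have $L'\le c/e<1$. The assumption $c^2pz\le1$ says that $s\ge s_0:=(2\ln c-\lambda)/c$, so $L(s_0)\ge s_0$.

Because $e^{-cs_0}-\lambda/c>0$, replacing $d$ by $45/19$ can only increase $L(s_0)$. Therefore
$$S(\lambda):=e^{-\lambda}-e^{-2\lambda}+\exp\Bigl(-\tfrac{20}{19}\lambda-\tfrac{36}{95}e^\lambda\Bigr)+0.4\lambda-0.8\ln2.5\ \ge\ 0.$$

On $[0,0.16]$ we have $2z^2-z\ge0.6$. The derivative of the third term has absolute value at most $(\tfrac{20}{19}+\tfrac{36}{95})e^{-36/95}<0.99$, since $(\tfrac{20}{19}+y)e^{-y}$ decreases for $y\ge0$. So $S'>0$ on this interval. But
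$$S(0.16)<0.1260+0.5417+0.0640-0.7330<0,$$
a contradiction. ∎

## 6 Discussion

### 6.1 Summary of Contributions and Positioning

Theorem 1 gives the exact asymptotic floor for union contraction on overlapping Erdős–Rényi layers. Every exact MinUDS algorithm attains it, and Proposition 1 shows that relaxing the budgets cannot lower it.

**Distinction from the cavity prediction.** For independent layers, [6] reports a jump in the driver density obtained by belief propagation near $c=3.22$. The true optimum is Lipschitz and cannot jump. In the transition proved here, it is the slope that jumps.

**Distinction from quantum percolation.** Bauer and Golinelli [7] obtained $c_\pm$ and $A_*$ from the zero modes of a single random graph. The single-layer density $n_D$ is analytic at $c_\pm$. Theorems 2 and 3 show that these thresholds govern the driver count once a second, overlapping layer is present.

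### 6.2 Implications and Limitations

Inside the window and at high overlap, any small imbalance between the layers costs drivers at first order. Outside the window it never does, at any overlap below one.

Our results are asymptotic and use the matching-based driver sets of [1]. They do not cover Barabási–Albert layers. Theorem 2 determines the range of mean degrees exactly, but not the set of overlaps that have a corner at a given mean degree.

### 6.3 Future Work

It remains to find this phase boundary, and to decide whether $n^\star$ is analytic whenever $a,b>0$ and $c_1\ne c_2$.

## Appendix: Supplementary Materials

### A.1 Local Rules

Suppose each source carries a label saying whether it is 1-free and whether it is 2-free. A target $v$ is *$\ell$-ready for* an adjacent source $u$ if every member of $\Gamma_\ell(v)\setminus\{u\}$ is $\ell$-free. It sends $u$:

- a *1-request* if $u\in\Gamma_1(v)$ and $v$ is 1-ready but not 2-ready;
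- a *2-request* if $u\in\Gamma_2(v)$ and $v$ is 2-ready but not 1-ready;
- a *joint request* if $u\in\Gamma_1(v)\cap\Gamma_2(v)$ and $v$ is ready in both layers.

Let $\alpha,\beta,\gamma$ count these requests at $u$, and define on $\{0,1\}^2$
$$\varphi(x,y)=(\alpha-1)x+(\beta-1)y+\gamma\max(x,y).$$
Comparing its four values gives three rules.

- **(R1)** Some maximizer has $x=1$ iff $\alpha\ge1$, or $\beta=0$ and $\gamma\ge1$.
- **(R2)** Some maximizer has $y=1$ iff $\beta\ge1$, or $\alpha=0$ and $\gamma\ge1$.
- **(R3)** Every maximizer has $y=1$ iff $\beta\ge2$, or $\beta=1$, $\alpha=0$ and $\gamma\ge1$.

For a target $v$, let $K_\ell$ count the members of $\Gamma_\ell(v)$ that are not $\ell$-free. Call $v$ *good* if $K_1\le1$ or $K_2=0$.

The source–target graph converges locally to the *Poisson tree*. In this tree, generations alternate between sources and targets. Each vertex has independent Poisson numbers of children, with means $a,b,d$, along arcs of the three types.

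**Lemma 5 (Local Probabilities).** Give independent labels with profile $\sigma$ to the first generation of sources below the root.

1. At a source root, the probabilities that (R1) fails, that (R2) fails, and that both fail form the vector $T(\sigma)$. Rule (R3) holds with probability $1-z_2-\lambda_2T_2(\sigma)$.
2. A target root is good with probability $g+\lambda_1s_1+\mu w$.

*Proof.* At a target, write $K_\ell=K_0+K_\ell'$, where $K_0$ counts the shared children that are free in neither sense. The variables $K_0,K_1',K_2'$ are independent Poisson with means $dw$, $c_1s_1-dw$ and $c_2s_2-dw$. So $K_1=0$, $K_2=0$ and their intersection have probabilities $p,q,r$. Also
$$\Pr(K_1=1,\ K_2\ge1)=c_1s_1p-(c_1s_1-dw)r=\lambda_1s_1+\mu w.$$
This proves part 2. By Poisson thinning, $\alpha,\beta,\gamma$ at a source root are independent Poisson with means $\lambda_1,\lambda_2,\mu$. Part 1 follows from the rules. ∎

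Since $Q=T_1+z_2$, Lemma 5 shows that at a fixed point
$$\Pr(\text{good})-\Pr(\mathrm{R1})-\Pr(\mathrm{R3})=\Phi(\sigma).\tag{6}$$

### A.2 Proof of Theorem 1: The Lower Bound

Fix any fixed point $\sigma$.

**A cover on the tree.** Each source sends each adjacent target a label, computed by (R1) and (R2) from the requests of its *other* targets. Each target computes its requests from the labels it receives.

Since $T(\sigma)=\sigma$, Kolmogorov's extension theorem gives a consistent family of labels directed toward the root. In every generation of sources, these labels are independent with profile $\sigma$, given the tree down to that generation. The labels directed away from the root are then determined recursively.

Now count requests from *all* adjacent targets. Let $X$ be the set of sources satisfying (R1), and $Y$ the set satisfying (R3). We claim that every good target $v$ is covered. In the three cases below, $\alpha,\beta,\gamma$ exclude the request from $v$.

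*Case $K_1=0$.* The target sends no 2-request. Other requests preserve (R1), so $\Gamma_1(v)\subseteq X$.

*Case $K_1\ge1$, $K_2=0$.* Let $u\in\Gamma_2(v)$. If $v$ is not 1-ready for $u$, it sends a 2-request, which turns (R2) into (R3). Otherwise $u$ is the only member of $\Gamma_1(v)$ that is not 1-free. Being 2-free, it has $\alpha=0$ and $\beta\ge1$, and the joint request from $v$ gives (R3). So $\Gamma_2(v)\subseteq Y$.

*Case $K_1=1$, $K_2\ge1$.* Let $u_*$ be the member of $\Gamma_1(v)$ that is not 1-free. If $v$ is not 2-ready for $u_*$, it sends a 1-request. Otherwise $u_*$ is a shared neighbor that is free in neither sense, so $\alpha=\beta=\gamma=0$, and $v$ sends a joint request. Either way, $u_*\in X$.

Any other $u\in\Gamma_1(v)$ is 1-free. It receives a 2-request from $v$ only if it is not 2-free, and then $\alpha\ge1$. So (R1) is preserved, and $\Gamma_1(v)\subseteq X$.

**Transfer to the finite graph.** Suppose the radius-$2R$ ball around a source $u$ is a tree. Feed in independent labels with profile $\sigma$ at its boundary, and let $x_R(u)$ and $y_R(u)$ be the probabilities of (R1) and (R3) at $u$. Set both to zero if the ball is not a tree.

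On the Poisson tree, for $u$ equal or adjacent to the root, $x_R(u)$ is the conditional probability of $u\in X$ given that ball. By martingale convergence, it tends to $x(u)=\Pr(u\in X\mid\text{tree})$. Likewise $y_R(u)$ tends to $y(u)=\Pr(u\in Y\mid\text{tree})$. With empty minima equal to one, a target root satisfies
$$\Pr(v\text{ covered}\mid\text{tree})\le\min\Bigl\{1,\ \min_{\Gamma_1(v)}x+\min_{\Gamma_2(v)}y\Bigr\}.\tag{7}$$

On the finite graph, take $\tau$ uniform in $(0,1)$ and put $X_\tau=\{x_R>\tau\}$ and $Y_\tau=\{y_R>1-\tau\}$. Their expected sizes are $\sum x_R$ and $\sum y_R$. The probability that they cover $v$ is the right side of (7), with $x_R,y_R$ in place of $x,y$.

Let $N\to\infty$ and then $R\to\infty$. Local convergence, the claim above and (6) give
$$\liminf_N\ \mathbb E\max f/N\ge\Phi(\sigma).$$

### A.3 Random Bonuses and Decoupling

For nonnegative integer weights $h_1,h_2$ on the sources, put $f_h=f+h_1(X)+h_2(Y)$. Checking one target at a time gives
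$$f_h(X,Y)+f_h(X',Y')\le f_h(X\cup X',Y\cap Y')+f_h(X\cap X',Y\cup Y').\tag{8}$$

Over all maximizers of $f_h$, let $X^+$ be the union of the first sets, and let $Y^+$ and $Y^-$ be the union and intersection of the second sets. By (8), $(X^+,Y^-)$ is a maximizer. From now on, the free sources are those in $X^+$ and $Y^+$.

Adding a unit bonus to $h_1(u)$ raises the maximum by one if $u\in X^+$, and leaves it unchanged otherwise. It can only enlarge $X^+$ and shrink $Y^+$. Indeed, if $(X,Y)$ is an old maximizer and $(X',Y')$ a new one, then (8) shows that $(X\cup X',Y\cap Y')$ is a new maximizer and $(X\cap X',Y\cup Y')$ an old one. The symmetric statements hold for $h_2$.

We choose *random bonuses* as follows. Take $t_1,t_2$ independently and uniformly from $\{1,\dots,m\}$, and add $t_\ell$ unit bonuses to $h_\ell$ at independent uniform sources.

**Lemma 6 (Decoupling).** Take any system with $n$ sources, add random bonuses, and let $u_1,\dots,u_k$ be independent uniform sources. With probability $1-O_k(1/m+1/n)$, the following holds for all disjoint $I_1,I_2\subseteq\{1,\dots,k\}$. Requiring $u_i\in X$ for $i\in I_1$ and $u_i\in Y$ for $i\in I_2$ lowers $\max f_h$ by exactly
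$$\#\{i\in I_1:u_i\notin X^+\}+\#\{i\in I_2:u_i\notin Y^+\}.$$

*Proof.* Draw the bonuses from two infinite sequences, and let $\Pi(i,j)=(X^+,Y^+)$ after $i$ and $j$ of them. Measure the distance between two such pairs by the total size of the symmetric differences.

By monotonicity, the distances between consecutive pairs along any row or column sum to at most $2n$. So, for fixed $i,j\ge0$, the expected distance from $\Pi(t_1,t_2)$ to $\Pi(t_1+i,t_2+j)$ is at most $2(i+j)n/m$.

Fix $I_1,I_2$. For each $i\in I_\ell$ in turn, add a bonus to $h_\ell(u_i)$. Each $u_i$ is independent of the earlier bonuses, so its label has changed before its turn with probability at most $2k/m$. If no label has changed, the maximum rises by the number of indices $i\in I_\ell$, over both $\ell$, for which $u_i$ was originally $\ell$-free.

If the $u_i$ are distinct, the new maximum also equals $|I_1|+|I_2|$ plus the constrained maximum. This is because inserting a missing $u_i$ costs at most one and earns its bonus. Comparing the two expressions, and taking a union bound over $I_1,I_2$, proves the lemma. ∎

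### A.4 Proof of Theorem 1: The Upper Bound

Replace the $N$ targets by a Poisson number of independent targets with mean $N$. Add random bonuses with $m=\lfloor\sqrt N\rfloor$. These changes alter the expected maximum by $O(\sqrt N)$. Let $\sigma_N$ be the profile of $(X^+,Y^+)$.

Each use of Lemma 6 below involves a number of sources that is bounded in probability. Up to $o(1)$ in total variation, these sources are independent and uniform.

**Removing a source.** Delete a source $u_0$ and all its adjacent targets. Call the remaining system $H$ and its profile $\sigma'$. The deleted targets are independent of $H$, by the Poisson assumption. With high probability $u_0$ has no bonus, so we may couple the bonuses with random bonuses on $H$.

Fix the membership $(x,y)$ of $u_0$ in $X$ and $Y$. Each deleted target can be ignored, covered through layer 1, or covered through layer 2. Covering it earns one and constrains its other in-neighbors in the chosen layer. By Lemma 6, the costs of these constraints add with high probability, so only an option of cost zero is profitable.

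The maximum with $(x,y)$ fixed is therefore a constant plus $\varphi(x,y)$, where the requests are computed from the labels in $H$. So, with high probability, (R1), (R2) and (R3) decide whether $u_0$ belongs to $X^+$, $Y^+$ and $Y^-$.

Repeat this computation with an extra constraint on one more uniform source. Its cost again adds, so that source has the same label in both systems with high probability. Hence $\mathbb E|\sigma_N-\sigma'|\to0$.

Let $\chi(u)\in\{0,1\}^3$ be the indicator vector whose average over all sources is $\sigma_N$. For every continuous $\psi:\Sigma\to\mathbb R^3$, exchangeability and Lemma 5 give
$$\begin{aligned}\mathbb E\langle\psi(\sigma_N),\sigma_N\rangle&=\mathbb E\langle\psi(\sigma_N),\chi(u_0)\rangle\\&=\mathbb E\langle\psi(\sigma'),T(\sigma')\rangle+o(1)\\&=\mathbb E\langle\psi(\sigma_N),T(\sigma_N)\rangle+o(1).\end{aligned}$$
Taking $\psi(\sigma)=\sigma-T(\sigma)$ yields
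$$\mathbb E|\sigma_N-T(\sigma_N)|^2\to0.\tag{9}$$
Lemma 5 also gives $\mathbb E|Y^-|/N=\mathbb E[1-z_2-\lambda_2T_2]+o(1)$, with all functions evaluated at $\sigma_N$.

**Adding a target.** By the Mecke formula for Poisson processes, the expected number of targets covered by $(X^+,Y^-)$ is $N$ times the probability that an independent extra target $v$ is covered by the corresponding pair of the enlarged system.

Suppose $v$ is not good for the old labels, so $K_1\ge2$ and $K_2\ge1$. On the event of Lemma 6, covering $v$ costs at least two through layer 1 and at least one through layer 2. Hence no new maximizer has $\Gamma_1(v)\subseteq X$, and every old maximizer remains optimal. The new $Y^-$ is thus contained in the old $Y^+$, which does not contain $\Gamma_2(v)$. So $v$ is not covered by the new pair.

**Conclusion.** Combining these estimates with Lemma 5,
$$\frac{\mathbb E|U^\star|}{N}\le\mathbb E\bigl[g+\lambda_1s_1+\mu w-(1-s_1)-(1-z_2-\lambda_2T_2)\bigr]+o(1).\tag{10}$$
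The integrand is continuous and equals $\Phi$ at fixed points, by (6). By (9) and compactness, the distance from $\sigma_N$ to the set of fixed points tends to zero in probability. Hence $\limsup\mathbb E|U^\star|/N\le n^\star$. Together with Section A.2 and (1), this proves Theorem 1. ∎

### A.5 Proof of Lemma 1

We keep the model of Section A.4, and write $c=c_1$, $A=A(c_1)$, $B=B(c_1)$. We show that the first coordinate of $\sigma_N$ is at least $B/c-o(1)$ with high probability. The same argument applies to layer 2. Then (9) and (10) bound $n^\star$ by the largest value of a low fixed point, which proves the lemma.

Let $Z$ be the set of targets with $\Gamma_2(v)=\varnothing$. These targets are always covered. The function
$$f'(X)=\#\{v\notin Z:\Gamma_1(v)\subseteq X\}-|X|+h_1(X)$$
is supermodular. Let $X'$ be its largest maximizer. Then
$$\begin{aligned}0&\le f_h(X^+,Y^-)-f_h(X^+\cap X',Y^-)\\&\le f'(X^+)-f'(X^+\cap X')\\&\le f'(X^+\cup X')-f'(X').\end{aligned}$$
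Hence $X^+\subseteq X'$.

Put $s=1-|X'|/N$. The targets in $Z$ are independent of $X'$, so $(e^{-c_2-as}+o(1))N$ of them have $\Gamma_1(v)\subseteq X'$. Hall's bound for the set $X'$ in layer 1 gives, with high probability,
$$n_D(c)\ge\max f'/N+e^{-c_2-as}-o(1).\tag{11}$$

To bound $\max f'$ from below, run the leaf-removal recursion [4] in layer 1. At round zero, all messages from sources to targets are off. A target requests $u$ when the messages from all its other in-neighbors are on. In the next round, the message from $u$ to $v$ is on if some target other than $v$ requested $u$.

Messages only switch on. The limiting probability $x_R$ that a message is off at round $R$ satisfies $x_0=1$ and $x_{R+1}=\exp(-ce^{-cx_R})$. Thus $x_R\downarrow B/c$.

Let $X^0$ be the set of sources with at least two requests at round $R$. If all messages into $v$ are on, then each in-neighbor is requested by $v$ and by another target, so $\Gamma_1(v)\subseteq X^0$.

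Let $N\to\infty$ and then $R\to\infty$. The density of $X^0$ tends to $1-(1+A)e^{-A}$. The density of targets outside $Z$ with all incoming messages on tends to $A/c-e^{-c_2-aB/c}$. Therefore, with high probability,
$$\max f'/N\ge n_D(c)-e^{-c_2-aB/c}-o(1).$$
Comparing with (11), and using $a>0$, gives $s\ge B/c-o(1)$. ∎

### A.6 Proof of Lemma 4

At a fixed point for $(c,c,c)$, put $x=z_2(1-z_1)$, $y=z_1(1-z_2)$ and $P=e^{-cw}$. Then
$$p=Pe^{-cy},\qquad q=Pe^{-cx},\qquad r=Pe^{-c(x+y)}.$$
Put $\Omega=P(1-e^{-cx})(1-e^{-cy})$ and $\Psi(w)=e^{-cw}+w-w\ln w-1$. Substitution gives
$$\Phi=\Psi(w)+\lambda_1y+\lambda_2x-(1-z_1)(1-z_2)-\Omega.$$
If $\lambda_1\lambda_2=0$, this equals $\Psi(w)$.

Suppose instead that both are positive. Since $1-z_\ell\ge\lambda_\ell z_\ell$,
$$\begin{aligned}\lambda_1y+\lambda_2x-(1-z_1)(1-z_2)&=\lambda_1\lambda_2z_1z_2-\prod_{\ell=1}^2(1-z_\ell-\lambda_\ell z_\ell)\\&\le\lambda_1\lambda_2z_1z_2=c^2rz_1z_2\,\Omega.\end{aligned}$$
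Moreover, $\lambda_1=cr(e^{cx}-1)>c^2rx\ge c^2rz_1z_2\lambda_1$. So $c^2rz_1z_2<1$, and $\Phi<\Psi(w)$.

The maximum of $\Psi$ on $[0,1]$ is interior, and its critical points solve $w=\exp(-ce^{-cw})$. For $c\le e$ there is only one. For $c>e$, the identity $Ae^{-A}=Be^{-B}$ says that $A$ and $B$ have logarithmic mean one, so $AB<1$. Then $\Psi''=(AB-1)/w<0$ at the two outer roots, and the middle root is a local minimum.

In both cases, the maximizers of $\Psi$ are exactly $A/c$ and $B/c$, with value $n_D(c)$. The fixed point $(B/c,B/c,B/c)$ attains this value, which proves the lemma. ∎
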